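# Self-Normalized Multipliers: Minimax-Optimal Value-Incentivized Actor-Critic with a Short Burn-in

Claude

*Autonomous unpublished manuscript*

## Abstract

The value-incentivized actor-critic (VAC) method of Yang, Dai, Xiao and Chi (2025) explores by maximizing a single objective over a critic and an actor. In episodic linear Markov decision processes (MDPs) with dimension $d$ and horizon $H$, its regret over $T$ episodes is $\widetilde O(dH^2\sqrt T)$, a factor $\sqrt H$ above the lower bound. We regularize the dual variable by the squared temporal-difference residual and obtain a single-objective method with regret $\widetilde O(d\sqrt{H^3T}+d^2H^3)$. The leading term is minimax optimal. To our knowledge, the smallest additive term previously achieved with this leading term was $d^5H^4$, so optimality now begins at $T\approx d^2H^3$ rather than $d^8H^5$. In discounted linear MDPs, the method has regret $\widetilde O(\min\{T,d\sqrt T\}/(1-\gamma))$ over $T$ rollouts, which is optimal for every $T$. As with VAC, the guarantees are statistical and assume that the objective can be maximized.

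## 1 Introduction

An online reinforcement learning (RL) agent pays for each episode it spends exploring. With function approximation, an attractive way to control this cost is to fit a value function to the data while biasing the fit toward high values. Liu et al. (2023) developed this idea as Maximize to Explore (MEX). Yang et al. (2025) derived it from a regularized Lagrangian and turned it into an actor-critic method, VAC. Their main theorem bounds the regret in linear MDPs by $\widetilde O(dH^2\sqrt T)$.

The minimax lower bound is $\Omega(d\sqrt{H^3T})$ for $T\gtrsim d^2H$ (Zhou et al., 2021). Algorithms based on variance-weighted value iteration attain this rate, but only after a long burn-in. The best bound we know is $\widetilde O(d\sqrt{H^3T}+d^5H^4)$ (Zhao et al., 2026), whose additive term dominates until $T\approx d^8H^5$. This leads to the question:

> *Can a single-objective actor-critic method attain the minimax rate, and attain it sooner than existing algorithms?*

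### 1.1 Our contribution

We show that it can, using a method we call self-normalized VAC (S-VAC).

- *A variance-adaptive Lagrangian.* We weight the dual regularizer by the squared temporal-difference (TD) residual, and penalize an actor that its own critic ranks below previously played actions. The objective involves no bonus and no maximization over actions.

- *Optimal episodic regret with a shorter burn-in.* Under the assumptions of Yang et al., S-VAC has regret $\widetilde O(d\sqrt{H\,\mathsf{Var}^\star_T}+d^2H^3)$, where $\mathsf{Var}^\star_T\le 2H^2T$ is the cumulative variance of the optimal value function (Theorem 1). The proof extends to general function classes (Theorem 2).

- *Optimal discounted regret with no burn-in.* We prove upper and lower bounds that match up to logarithms for every number of rollouts (Theorem 3 and Proposition 1). The resulting sample complexity is $\widetilde O(d^2/((1-\gamma)^3\varepsilon^2))$, smaller than that of VAC by a factor $(1-\gamma)^{-2}$.

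| Method | Episodic regret, up to logarithms | Optimal for $T\gtrsim$ | Polynomial time |
|---|---|---|---|
| VAC (Yang et al., 2025) | $dH^2\sqrt T$ | – | not shown |
| LSVI-UCB++ (He et al., 2023) | $d\sqrt{H^3T}+d^7H^8$ | $d^{12}H^{13}$ | yes |
| VA-LSVI-UCB++ (Zhao et al., 2026) | $d\sqrt{H^3T}+d^5H^4$ | $d^8H^5$ | yes |
| **S-VAC** | $d\sqrt{H^3T}+d^2H^3$ | $d^2H^3$ | not shown |

The two LSVI methods also allow adversarial initial states, whereas VAC and S-VAC use a known initial distribution. We shorten the episodic burn-in but do not remove it: the range $d^2H\ll T\ll d^2H^3$ remains open.

### 1.2 Related work

**Regret in episodic linear MDPs.** Jin et al. (2020) proved a bound of $\widetilde O(\sqrt{d^3H^4T})$, and Zanette et al. (2020) obtained $\widetilde O(dH^2\sqrt T)$ by global optimism. He et al. (2023) and Agarwal et al. (2023) reached the minimax leading term. Zhao et al. (2026) proved a variance-dependent bound with additive term $d^5H^4$. These optimal methods fix the weight of a sample when it is collected, and must make that weight valid for all later value estimates. In S-VAC, each candidate reweights the whole dataset for itself.

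**Discounted and horizon-free problems.** For discounted linear MDPs, Moulin et al. (2025) give an efficient algorithm with sample complexity $\widetilde O((d^3H^3+dH^{7/2}\log|\mathcal A|)/\varepsilon^2)$, where $H=1/(1-\gamma)$. Closest to our approach are methods that combine global optimization with the variance-aware confidence sets of Zhang et al. (2021). They have horizon-free leading terms of order $d^{3.5}\sqrt T$ for linear stochastic shortest path (Chen et al., 2022) and $d^{5.5}\sqrt T$ for time-homogeneous finite-horizon linear MDPs (Zhang et al., 2024), in units of the value range.

**Primal-dual and self-normalized losses.** The regularized Lagrangian behind VAC comes from Dai et al. (2018), and Yang et al. note that its regularizer may depend on the state and action. Weighting it by the squared residual is the device of continuously updated GMM (Hansen et al., 1996) and the variational method of moments (Bennett and Kallus, 2023). It is also close to the betting loss of Li and Jun (2025).

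Our proofs borrow the split $V=V^\star+(V-V^\star)$ from Azar et al. (2017), variance self-bounding as used by Chen et al. (2022), and uncertainty weights from He et al. (2022) and Zhou and Gu (2022). The new part is the control of a candidate's variance under each *earlier* policy, in a form that costs no extra factor of $d$.

**Paper organization and notation.** Section 2 gives the setting and motivation, Section 3 the method and main theorem, and Section 4 concludes. Proofs and extensions are in the appendix. We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$ and $\|x\|_M=\sqrt{x^\top Mx}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\widetilde O(\cdot)$ also hides logarithms.

## 2 Background and Motivation

### 2.1 Background

**Episodic MDPs.** The MDP has state space $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, horizon $H$, transition kernels $P_h$, and rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$. Episodes start from a known distribution $\rho$. We write $V_h^\pi,Q_h^\pi$ for the value functions of a policy $\pi$, and $V_h^\star,Q_h^\star$ for the optimal ones. All of them vanish at step $H+1$, and $V^\pi(\rho)=\mathbb E_{s\sim\rho}V_1^\pi(s)$.

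For $F:\mathcal S\to\mathbb R$, let $P_hF(s,a)$ and $\mathbb V_hF(s,a)$ be the mean and variance of $F(s')$ under $s'\sim P_h(\cdot|s,a)$. The expectation $\mathbb E_\pi$ is over an episode of $\pi$, and a state-action function with index $h$ is evaluated at $(s_h,a_h)$.

**Goal.** The agent plays policies $\pi_1,\dots,\pi_T$, where $T\ge2$. Its regret and cumulative variance are
$$
\mathsf{Regret}(T)=\sum_{t=1}^T\big(V^\star(\rho)-V^{\pi_t}(\rho)\big),\qquad
\mathsf{Var}^\star_T=\sum_{t=1}^T\sum_{h=1}^H\mathbb E_{\pi_t}\big[\mathbb V_hV^\star_{h+1}\big].
$$

### 2.2 Motivation: revisiting the dual regularizer of VAC

A *candidate* is a pair $g=(f,\pi)$ from a critic class $\mathcal Q$ and an actor class $\mathcal P$. Set
$$
Q_{g,h}=f_h,\qquad V_{g,h}(s)=\sum_a\pi_h(a|s)f_h(s,a),\qquad V_{g,H+1}=0,\qquad V_g(\rho)=\mathbb E_{s\sim\rho}V_{g,1}(s).
$$
Its scaled TD residual is
$$
D_{g,h}(s,a,s')=\frac{Q_{g,h}(s,a)-r_h(s,a)-V_{g,h+1}(s')}{H}.
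$$
Let $\mathcal E_{g,h}(s,a)$ and $\sigma^2_{g,h}(s,a)$ be the mean and variance of $D_{g,h}$ given $(s,a)$. Bellman consistency is the constraint $\mathcal E_{g,h}=0$.

VAC attaches a multiplier $\lambda(s,a)$ to this constraint and regularizes it by $\lambda^2$. Up to scaling, the population penalty is
$$
\sup_\lambda\ \mathbb E[\lambda D-\lambda^2\mid s,a]=\mathcal E^2/4 .
$$
This treats every transition as maximally noisy, although the scaled variances of $V^\star$ sum to $O(1)$ over a whole episode. With the regularizer $\lambda^2D^2$, the penalty becomes
$$
\sup_\lambda\ \mathbb E[\lambda D-\lambda^2D^2\mid s,a]=\frac{\mathcal E^2}{4(\sigma^2+\mathcal E^2)} .
$$
The multiplier now performs inverse-variance weighting by itself.

However, $\sigma^2$ is the variance of the *candidate*, which could hide a large error behind a large variance on old data. We prevent this using the inequality $V^\star_h(s)\ge Q^\star_h(s,a)$. A Bellman-consistent candidate that obeys the same inequality is a bounded supermartingale under every policy, so its total variance is small.

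## 3 Self-Normalized Value-Incentivized Actor-Critic

### 3.1 Algorithm development

Let $\Lambda_h$ be a class of multipliers $\lambda:\mathcal S\times\mathcal A\to[-\frac1{12},\frac1{12}]$. Define
$$
\psi(x)=x-x^2,\qquad b_{g,h}(s,a)=\frac{[Q_{g,h}(s,a)-V_{g,h}(s)]_+}{H}.
$$
Let $\mathcal D_{t-1,h}$ hold the step-$h$ transitions of the first $t-1$ episodes. Given a threshold $\beta$, the loss is
$$
\ell_{t,h}(g)=\sup_{\lambda\in\Lambda_h}\sum_{(s,a,s')\in\mathcal D_{t-1,h}}\Big\{\psi\big(\lambda(s,a)D_{g,h}(s,a,s')\big)+b_{g,h}(s,a)\Big\},
\qquad
\mathcal L_t(g)=\sum_{h=1}^H[\ell_{t,h}(g)-\beta]_+ .
\tag{1}
$$
The threshold prevents a candidate from spending the statistical slack of all $H$ steps on one step. In the analysis it plays the role of a confidence constraint.

> **Algorithm 1: S-VAC for finite-horizon MDPs.**
> **Input:** $\alpha,\beta>0$. Start with empty datasets. For $t=1,\dots,T$:
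>
> 1. Choose $g_t=(f_t,\pi_t)\in\mathcal Q\times\mathcal P$ that maximizes $V_g(\rho)-\alpha\mathcal L_t(g)$ to within $H/T$.
> 2. Run $\pi_t$ for one episode and add its transitions, with their rewards, to the datasets.

### 3.2 Theoretical guarantees

We use the model and function classes of Yang et al. (2025).

**Assumption 1 (linear MDP).** There are known features with $\|\phi_h(s,a)\|_2\le1$, unknown $\zeta_h\in\mathbb R^d$ and unknown $\mathbb R^d$-valued measures $\mu_h$ such that $r_h=\phi_h^\top\zeta_h$ and $P_h(\cdot|s,a)=\phi_h(s,a)^\top\mu_h$. We use the standard normalization $\|\zeta_h\|_2\le\sqrt d$ and $\|\int F\,d\mu_h\|_2\le\sqrt d\,\|F\|_\infty$.

**Assumption 2 (linear critics).** $\mathcal Q=\prod_h\mathcal Q_h$, where $\mathcal Q_h$ consists of the functions $\phi_h^\top\theta$ with $\|\theta\|_2\le(H+1-h)\sqrt d$ and $\|\phi_h^\top\theta\|_\infty\le H+1-h$.

**Assumption 3 (log-linear actors).** $\mathcal P=\prod_h\mathcal P_h$, where $\mathcal P_h$ consists of the policies $\pi_h(a|s)\propto\exp(\phi_h(s,a)^\top\omega)$ with $\|\omega\|_2\le BH\sqrt d$.

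The multiplier class is built from the same features. With $\epsilon_0=1/(HT)$, let
$$
\Lambda_h=\left\{\frac1{12}\cdot\frac{\phi_h^\top\vartheta_1}{|\phi_h^\top\vartheta_1|+[\phi_h^\top\vartheta_2-(\phi_h^\top\vartheta_3)^2]_++\epsilon_0}\ :\ \max_j\|\vartheta_j\|_2\le2\sqrt d\right\}.
\tag{2}
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold with $B=T\log|\mathcal A|/H$. Fix $\delta\in(0,1)$ and set*
$$
\iota=\log\frac{4dHT\log|\mathcal A|}{\delta},\qquad\beta=C_0d\iota,\qquad\alpha=H/\beta,
$$
*where $C_0$ is a sufficiently large absolute constant. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\mathsf{Regret}(T)\lesssim d\sqrt{H\,\mathsf{Var}^\star_T\,\iota^3}+d^2H^3\iota^3 .
$$
*Moreover, $\mathsf{Var}^\star_T\le2HV^\star(\rho)T\le 2H^2T$, so $\mathsf{Regret}(T)=\widetilde O(d\sqrt{H^3T}+d^2H^3)$.*

Up to logarithms, Theorem 1 has three consequences.

- The bound matches the minimax lower bound for all $T\ge d^2H^3$.
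- It is never worse than the bound for VAC, because regret is at most $HT$ and $\min\{HT,d^2H^3\}\le dH^2\sqrt T$.
- The uniform mixture of $\pi_1,\dots,\pi_T$ is $\varepsilon$-optimal after $\widetilde O(d^2H^3/\varepsilon^2)$ episodes for every $\varepsilon\in(0,1]$. An additive term $d^5H^4$ gives this only for $\varepsilon\lesssim1/(d^3H)$.

**Extension to the infinite-horizon setting.** In a discounted MDP, all steps share one critic and one dataset. This lets us argue with whole trajectories and removes the additive term. See Appendix C.

## 4 Conclusion

With a residual-weighted dual regularizer, an advantage penalty and a per-step threshold, value-incentivized actor-critic attains the minimax rate in linear MDPs. Its episodic burn-in is shorter than that of any method we know, and its discounted version has none. It remains open whether the episodic additive term can be reduced to $d^2H^2$, which would remove the burn-in, and whether these bounds can be achieved in polynomial time.

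## A Technical Lemmas

The first lemma is standard; see, for example, Zhang (2023).

**Lemma 1 (uniform exponential inequality).** *Let $\xi_1,\dots,\xi_m$ be adapted to a filtration $(\mathcal F_j)$, and let $\mathbb E_{j-1}$ denote integration against the law of $\xi_j$ given $\mathcal F_{j-1}$. Let $\mathcal Z$ be a class of bounded functions with a $(1/m)$-net of size $N$ in the supremum norm. With probability at least $1-\delta$, for all $Z\in\mathcal Z$ and $k\le m$,*
$$
\sum_{j\le k}Z(\xi_j)\le\sum_{j\le k}\log\mathbb E_{j-1}e^{Z}+\log(N/\delta)+2 .
$$

*Proof.* For fixed $Z$, the process $\prod_{j\le k}e^{Z(\xi_j)}/\mathbb E_{j-1}e^Z$ is a nonnegative martingale with mean one. Apply Ville's inequality and a union bound over the net. Replacing $Z$ by a nearest net point changes each of the two sums by at most $1$. ∎

**Lemma 2 (one transition).** *Let $D\in[-2,2]$ be a random variable with mean $\mathcal E$ and variance $\sigma^2$. Let $q=|\mathcal E|+\sigma^2+\epsilon_0$ with $\epsilon_0>0$.*

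1. *If $|\lambda|\le1/12$, then $\mathbb Ee^{\psi(\lambda D)}\le e^{|\mathcal E|}$.*
2. *If $\lambda=\mathcal E/(12q)$, then $\mathbb Ee^{-\psi(\lambda D)}\le e^{-\mathcal E^2/(24q)}$.*

*Proof.* For $|x|\le1/6$ we have $e^{\psi(x)}\le1+x$, which gives part 1. The inequality $e^y\le1+y+y^2$ for $y\le1$ gives $e^{-\psi(x)}\le1-x+3x^2$ on the same interval. Since $\mathbb ED^2=\sigma^2+\mathcal E^2\le2q$,
$$
\mathbb Ee^{-\psi(\lambda D)}\le1-\frac{\mathcal E^2}{12q}+\frac{6\mathcal E^2}{144q}=1-\frac{\mathcal E^2}{24q}.\qquad∎
$$

The next lemma is deterministic. It allows the past errors to have a weighted $\ell_2$ part and an $\ell_1$ part. Its proof uses weights of the kind introduced by He et al. (2022) and Zhou and Gu (2022).

**Lemma 3 (mixed potential bound).** *For $t\in[m]$, let $x_t,w_t\in\mathbb R^d$ and $\nu_t\ge\nu_0>0$, with $\|x_t\|_2\le1$ and $\|w_t\|_2\le R$. Let $A,A'\ge1$. Suppose there are $p_{t,i},q_{t,i}\ge0$ such that, for every $t$,*
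$$
|\langle x_i,w_t\rangle|\le\sqrt{\nu_ip_{t,i}}+q_{t,i}\quad(i<t),\qquad\sum_{i<t}p_{t,i}\le A,\qquad\sum_{i<t}q_{t,i}\le A'.
$$
*Then, with $\Gamma=2d\log(1+mR^2/\nu_0)$,*
$$
\sum_{t}\min\{A',|\langle x_t,w_t\rangle|\}\le3\sqrt{A\Gamma\sum_t\nu_t}+3A'\Gamma .
$$

*Proof.* Let $M_1=(A/R^2)I_d$, and define recursively
$$
n_t=\|x_t\|_{M_t^{-1}},\qquad\bar\nu_t=\max\{\nu_t,\ A'n_t/\sqrt A\},\qquad M_{t+1}=M_t+x_tx_t^\top/\bar\nu_t .
$$
Fix $t$, and put $W=\|w_t\|_{M_t}$ and $c_i=|\langle x_i,w_t\rangle|$ for $i<t$. Then $\sum_{i<t}c_i^2/\bar\nu_i\le W^2$. Also $c_i\le n_iW$, because $M_i\preceq M_t$. Hence
$$
W^2\le A+\sum_{i<t}\frac{c_i^2}{\bar\nu_i}
\le A+\sum_{i<t}\frac{c_i}{\sqrt{\bar\nu_i}}\sqrt{p_{t,i}}+W\sum_{i<t}\frac{n_i}{\bar\nu_i}q_{t,i}
\le A+2W\sqrt A .
$$
Thus $W\le3\sqrt A$ and $|\langle x_t,w_t\rangle|\le3\sqrt A\,n_t$.

Let $\eta_t=\min\{1,n_t^2/\bar\nu_t\}$. Then
$$
\sum_t\eta_t\le2\sum_t\log(1+n_t^2/\bar\nu_t)=2\log\frac{\det M_{m+1}}{\det M_1}\le\Gamma .
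$$
If $\eta_t=1$, the $t$-th summand in the claim is at most $A'\eta_t$. Otherwise $n_t^2=\eta_t\bar\nu_t$, so $n_t$ equals $\sqrt{\eta_t\nu_t}$ or $A'\eta_t/\sqrt A$. In every case the summand is at most $3\sqrt{A\eta_t\nu_t}+3A'\eta_t$. Sum over $t$ and apply Cauchy–Schwarz. ∎

## B Proofs for Episodic MDPs

### B.1 Proof of Theorem 1

**Notation and preparation.** In the proofs we divide all rewards, critics and value functions by $H$, keeping the same symbols. The quantities $D,\mathcal E,\sigma^2,b$ and the loss were already scaled and do not change. Thus
$$
|Q_{g,h}|,|V_{g,h}|\le1,\qquad0\le V_h^\pi\le V_h^\star\le1,\qquad|D_{g,h}|\le2,\qquad0\le b_{g,h}\le2 .
$$
Now $\mathcal E_{g,h}=Q_{g,h}-r_h-P_hV_{g,h+1}$ and $\sigma^2_{g,h}=\mathbb V_hV_{g,h+1}$. The algorithm maximizes $V_g(\rho)-\mathcal L_t(g)/\beta$ to within $1/T$. Define
$$
\lambda_{g,h}=\frac{\mathcal E_{g,h}}{12(|\mathcal E_{g,h}|+\sigma_{g,h}^2+\epsilon_0)},\qquad
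\kappa_{g,h}=\frac{\mathcal E_{g,h}^2}{|\mathcal E_{g,h}|+\sigma_{g,h}^2+\epsilon_0}+b_{g,h}\in[0,4].
\tag{3}
$$
Let $\mathcal Z_h$ be the class of functions $\psi(\lambda D_{g,h})+b_{g,h}$ with $g\in\mathcal Q\times\mathcal P$ and $\lambda\in\Lambda_h$. The next three lemmas are proved in Appendix B.2.

**Lemma 4 (consequences of linearity).** *In the setting of Theorem 1, the following hold.*

- *(a) For all $g,h$, we have $\mathcal E_{g,h}=\phi_h^\top w_{g,h}$ with $\|w_{g,h}\|_2\le2\sqrt d$.*
- *(b) For all $g,h$, we have $\lambda_{g,h}\in\Lambda_h$.*
- *(c) Some candidate $g^\star$ has $Q_{g^\star,h}=Q_h^\star$ and $0\le V_h^\star-V_{g^\star,h}\le1/T$ for all $h$.*
- *(d) Each $\mathcal Z_h$ has a $(1/T)$-net of size at most $N$, where $\log N\lesssim d\iota$.*

We choose $C_0$ so that $\beta\ge\log(2HN/\delta)+4$.

**Lemma 5 (optimism and past error).** *With probability at least $1-\delta$, for all $t\in[T]$ and $h\in[H]$,*
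$$
V_{g_t}(\rho)\ge V^\star(\rho)-\frac2T,\qquad\sum_{i<t}\mathbb E_{\pi_i}[\kappa_{g_t,h}]\le192\beta .
$$

**Lemma 6 (variance under another policy).** *For every candidate $g$ and every policy $\pi'$,*
$$
\sum_h\mathbb E_{\pi'}\big[\mathbb V_h(V_{g,h+1}-V^\star_{h+1})\big]
\le2\big(V_g(\rho)-V^\star(\rho)\big)+6\big(V^\star(\rho)-V^{\pi'}(\rho)\big)+6\sum_h\mathbb E_{\pi'}\big[|\mathcal E_{g,h}|+b_{g,h}\big].
$$
*Moreover, $\sum_h\mathbb E_{\pi'}[\mathbb V_hV^\star_{h+1}]\le2V^\star(\rho)$.*

**Main proof.** We work on the event of Lemma 5, after which the argument is deterministic. Telescoping along an episode of $\pi_t$ gives
$$
G_t:=V_{g_t}(\rho)-V^{\pi_t}(\rho)=\sum_h\mathbb E_{\pi_t}[\mathcal E_{g_t,h}].
\tag{4}
$$
The scaled regret equals
$$
\underbrace{\sum_t\big(V^\star(\rho)-V_{g_t}(\rho)\big)}_{\text{(i)}}+\underbrace{\sum_tG_t}_{\text{(ii)}} .
$$

**Step 1: bounding term (i).** Lemma 5 gives $\text{(i)}\le2$.

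**Step 2: bounding term (ii).** Let $J=\lceil\log_2T\rceil$. For each $\Delta\in\{2^j/T:0\le j<J\}$, define
$$
\mathcal T_\Delta=\{t:\Delta<G_t\le2\Delta\},\qquad S_\Delta=\sum_{t\in\mathcal T_\Delta}G_t .
$$
Since $G_t\le1$, we have $\text{(ii)}\le1+\sum_\Delta S_\Delta$. Fix $\Delta$, and write
$$
v_{i,h}=\mathbb E_{\pi_i}[\mathbb V_hV^\star_{h+1}],\qquad v_i=\sum_hv_{i,h},\qquad\nu_{i,h}=v_{i,h}+\frac{v_i}H+\Delta .
$$

**Step 2.1: the error of a candidate under an earlier policy.** Fix $i<t$, both in $\mathcal T_\Delta$. Suppressing the pair $(t,i)$, write
$$
u_h=\mathbb E_{\pi_i}|\mathcal E_{g_t,h}|,\qquad k_h=\mathbb E_{\pi_i}[\kappa_{g_t,h}],\qquad y_h=\mathbb E_{\pi_i}\big[\mathbb V_h(V_{g_t,h+1}-V^\star_{h+1})\big],
$$
and let $K=\sum_hk_h$ and $Y=\sum_hy_h$.

We have $\mathbb E_{\pi_i}\sigma^2_{g_t,h}\le2v_{i,h}+2y_h$. By (3) and Cauchy–Schwarz, $u_h^2\le k_h(u_h+2v_{i,h}+2y_h+\epsilon_0)$. Therefore
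$$
u_h\le k_h+\sqrt{k_h(2v_{i,h}+2y_h+\epsilon_0)} .
\tag{5}
$$
Summing over $h$ and using $H\epsilon_0\le\Delta$ gives $\sum_hu_h\le K+\sqrt{K(2v_i+2Y+\Delta)}$.

Because both rounds lie in $\mathcal T_\Delta$,
$$
V_{g_t}(\rho)-V^\star(\rho)\le G_t\le2\Delta,\qquad V^\star(\rho)-V^{\pi_i}(\rho)\le G_i+2/T\le4\Delta .
$$
Lemma 6, together with $b_{g_t,h}\le\kappa_{g_t,h}$, now gives
$$
Y\le28\Delta+12K+6\sqrt{K(2v_i+2Y+\Delta)} .
$$
Split the square root and use
$$
6\sqrt{2KY}\le Y/2+36K,\qquad2\sqrt{Kv_i}\le HK+v_i/H,\qquad2\sqrt{K\Delta}\le K+\Delta .
$$
This yields $Y\lesssim\Delta+v_i/H+HK$. Substituting $y_h\le Y$ in (5), and noting that $k_h\le\sqrt{Hk_hK}$, we obtain
$$
u_h\lesssim\sqrt{\nu_{i,h}\,k_h}+\sqrt{Hk_hK}.
\tag{6}
$$
The weight $\nu_{i,h}$ does not depend on $t$, which is what Lemma 3 requires.

**Step 2.2: from earlier policies to the current one.** Fix $h$ and $t\in\mathcal T_\Delta$. Summing over $i<t$ in $\mathcal T_\Delta$, Lemma 5 gives $\sum_ik_h\le192\beta$ and $\sum_iK\le192H\beta$. By Cauchy–Schwarz,
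$$
\sum_i\sqrt{Hk_hK}\le192H\beta .
$$
Set $x_i=\mathbb E_{\pi_i}[\phi_h]$ and $w_t=w_{g_t,h}$, so that $\langle x_i,w_t\rangle=\mathbb E_{\pi_i}[\mathcal E_{g_t,h}]$. By (6), Lemma 3 applies to the subsequence $\mathcal T_\Delta$ with weights $\nu_{t,h}\ge1/T$ and
$$
A=O(\beta),\qquad2\le A'=O(H\beta),\qquad\Gamma\le2d\log(1+4dT^2)\lesssim d\iota .
$$
Since $|\mathcal E_{g_t,h}|\le2$, the truncation at $A'$ has no effect. Hence
$$
\sum_{t\in\mathcal T_\Delta}\big|\mathbb E_{\pi_t}[\mathcal E_{g_t,h}]\big|\lesssim\sqrt{\beta d\iota\sum_{t\in\mathcal T_\Delta}\nu_{t,h}}+H\beta d\iota .
$$
Sum over $h$, using (4), $\sum_h\nu_{t,h}=2v_t+H\Delta$ and $|\mathcal T_\Delta|\Delta\le S_\Delta$. Cauchy–Schwarz gives
$$
S_\Delta\lesssim\sqrt{H\beta d\iota\Big(\sum_{t\in\mathcal T_\Delta}v_t+HS_\Delta\Big)}+H^2\beta d\iota .
$$
Solving for $S_\Delta$,
$$
S_\Delta\lesssim\sqrt{H\beta d\iota\sum_{t\in\mathcal T_\Delta}v_t}+H^2\beta d\iota .
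\tag{7}
$$

**Step 3: combining (i) and (ii).** The $J$ sets $\mathcal T_\Delta$ are disjoint. Summing (7), the scaled regret is at most a constant times
$$
\sqrt{JH\beta d\iota\sum_{t=1}^Tv_t}+JH^2\beta d\iota .
$$
Multiply by $H$, and use $\mathsf{Var}^\star_T=H^2\sum_tv_t$, $J\lesssim\iota$ and $\beta=C_0d\iota$. This proves the regret bound. The bound on $\mathsf{Var}^\star_T$ is the last claim of Lemma 6 in the original units. ∎

### B.2 Proof of key lemmas

#### B.2.1 Proof of Lemma 4

(a) Let $\theta_h$ be the critic's parameter before scaling. Then
$$
w_{g,h}=\frac{\theta_h-\zeta_h}{H}-\int V_{g,h+1}\,d\mu_h .
$$
Its norm is at most $\big((H+1-h)+1+(H-h)\big)\sqrt d/H\le2\sqrt d$.

(b) In (2), take $\vartheta_1=w_{g,h}$, $\vartheta_2=\int V_{g,h+1}^2\,d\mu_h$ and $\vartheta_3=\int V_{g,h+1}\,d\mu_h$.

(c) In the original units, $Q_h^\star=\phi_h^\top\theta_h^\star$ with $\theta_h^\star=\zeta_h+\int V^\star_{h+1}d\mu_h$. Hence $Q^\star\in\mathcal Q$. Pair this critic with the actor $\pi$ whose parameters are $\omega_h=B\theta_h^\star$. Writing $\mathcal H$ for entropy,
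$$
V_{g^\star,h}(s)+\frac{\mathcal H(\pi_h(\cdot|s))}B=\frac1B\log\sum_ae^{BQ_h^\star(s,a)}\ge V_h^\star(s).
$$
So $0\le V_h^\star-V_{g^\star,h}\le\log|\mathcal A|/B=H/T$. Now divide by $H$.

(d) A function in $\mathcal Z_h$ is determined by at most seven vectors $\theta_h,\theta_{h+1},\omega_h,\omega_{h+1},\vartheta_1,\vartheta_2,\vartheta_3$. Each has norm at most $(2+B)H\sqrt d$. Compare two admissible tuples whose corresponding vectors are within distance $\eta$.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $D$ and $b$ change by at most $4\eta$. The map $(p,q)\mapsto p/(|p|+q+\epsilon_0)$ is $(1/\epsilon_0)$-Lipschitz in each argument on $q\ge0$, so $\lambda$ changes by $O(\sqrt d\,\eta/\epsilon_0)$. Since $\psi$ is $2$-Lipschitz on $[-1/6,1/6]$, the function itself changes by $O(\sqrt d\,\eta/\epsilon_0)$.

Take $\eta$ to be a small constant times $\epsilon_0/(T\sqrt d)$. The volumetric bound for a maximal $\eta$-separated set of admissible tuples gives
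$$
\log N\le7d\log\big(1+2(2+B)H\sqrt d/\eta\big)\lesssim d\iota.\qquad∎
$$

#### B.2.2 Proof of Lemma 5

Let $\mathcal F_i$ be generated by the first $i$ episodes, and let $\xi_{i,h}$ be the step-$h$ transition of episode $i$. For each $h$, apply Lemma 1 to $\mathcal Z_h$ and to $-\mathcal Z_h$, each with failure probability $\delta/(2H)$. The additive term in Lemma 1 is then at most $\beta-2$.

*The comparator has zero loss.* By Lemma 4(c), $|\mathcal E_{g^\star,h}|\le1/T$ and $b_{g^\star,h}\le1/T$. For any $\lambda\in\Lambda_h$, Lemma 2(1) shows that $Z=\psi(\lambda D_{g^\star,h})+b_{g^\star,h}$ satisfies $\log\mathbb E_{i-1}e^Z\le2/T$. Hence $\ell_{t,h}(g^\star)\le\beta$ for all $t,h$, and $\mathcal L_t(g^\star)=0$.

*The chosen candidate has small loss.* The update rule gives
$$
V_{g_t}(\rho)-\mathcal L_t(g_t)/\beta\ge V_{g^\star}(\rho)-1/T\ge V^\star(\rho)-2/T\ge-1 .
$$
Since $\mathcal L_t\ge0$, the first claim follows. Since $V_{g_t}(\rho)\le1$, we also have $\mathcal L_t(g_t)\le2\beta$. Thus $\ell_{t,h}(g_t)\le3\beta$ for every $h$.

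*Small loss implies small error.* For any $g$, the function $Z_g=\psi(\lambda_{g,h}D_{g,h})+b_{g,h}$ lies in $\mathcal Z_h$ by Lemma 4(b). Lemma 2(2) gives
$$
\mathbb E[e^{-Z_g}\mid s,a]\le e^{-\kappa_{g,h}(s,a)/24}\le1-\kappa_{g,h}(s,a)/48,
\tag{8}
$$
where we used $e^{-x}\le1-x/2$ on $[0,1]$. Hence $\log\mathbb E_{i-1}e^{-Z_g}\le-\mathbb E_{\pi_i}[\kappa_{g,h}]/48$. By Lemma 1, simultaneously for all $g$ and $t$,
$$
\frac1{48}\sum_{i<t}\mathbb E_{\pi_i}[\kappa_{g,h}]\le\sum_{i<t}Z_g(\xi_{i,h})+\beta\le\ell_{t,h}(g)+\beta .
$$
Take $g=g_t$. ∎

#### B.2.3 Proof of Lemma 6

For any bounded functions $U_1,\dots,U_{H+1}$, telescoping gives
$$
\sum_h\mathbb E_{\pi'}[\mathbb V_hU_{h+1}]
=\mathbb E_{\pi'}\big[U_{H+1}(s_{H+1})^2-U_1(s_1)^2\big]+\sum_h\mathbb E_{\pi'}\big[U_h(s_h)^2-(P_hU_{h+1})^2\big].
\tag{9}
$$
Take $U_h=1-(V_{g,h}-V_h^\star)\in[0,3]$. Since $U_{H+1}=1$ and $1-(1-x)^2\le2x$, the first term on the right is at most $2(V_g(\rho)-V^\star(\rho))$.

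For the remaining terms, $U_h^2-(P_hU_{h+1})^2\le6[U_h-P_hU_{h+1}]_+$, and
$$
U_h(s)-P_hU_{h+1}(s,a)=\big(Q_{g,h}(s,a)-V_{g,h}(s)\big)+\big(V_h^\star(s)-Q_h^\star(s,a)\big)-\mathcal E_{g,h}(s,a).
$$
The positive part is at most $b_{g,h}+(V_h^\star-Q_h^\star)+|\mathcal E_{g,h}|$. The first claim follows from the identity $\sum_h\mathbb E_{\pi'}[V_h^\star-Q_h^\star]=V^\star(\rho)-V^{\pi'}(\rho)$.

For the second claim, take $U_h=V_h^\star$ in (9). The first term is nonpositive, and $0\le P_hV^\star_{h+1}\le V_h^\star\le1$. So the right side is at most $2\sum_h\mathbb E_{\pi'}[V_h^\star-P_hV^\star_{h+1}]=2V^\star(\rho)$. ∎

### B.3 Extension to general function approximation

Linearity entered the proof only through Lemma 4, so we may assume its conclusions directly. The statements here are in the original units.

**Assumption 4.** The critics satisfy $\|f_h\|_\infty\le H+1-h$, and the following hold.

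- *(Bilinear error; cf. Du et al., 2021.)* For all candidates $g$ and all $\pi'\in\mathcal P$, we have $\mathbb E_{\pi'}[\mathcal E_{g,h}]=\langle x_h(\pi'),w_{g,h}\rangle$. These vectors lie in $\mathbb R^d$, may be unknown, and have norms at most $1$ and $R$ respectively, where $R\ge1$.
- *(Dual realizability.)* Each multiplier $\lambda_{g,h}$ in (3) lies in $\Lambda_h$.
- *(Primal realizability.)* Some candidate $g^\star$ has $Q_{g^\star}=Q^\star$ and $V_h^\star-V_{g^\star,h}\le H/T$ for all $h$.
- *(Covering.)* Each $\mathcal Z_h$ has a $(1/T)$-net of size at most $N$.

Dual realizability replaces Bellman completeness. It involves conditional variances, so it does not follow from completeness alone.

**Theorem 2.** *Under Assumption 4, run Algorithm 1 with $\beta=\log(2HN/\delta)+4$ and $\alpha=H/\beta$. Let $L=\log T\cdot\log(1+R^2T^2)$. With probability at least $1-\delta$,*
$$
\mathsf{Regret}(T)\lesssim\sqrt{d\beta LH\,\mathsf{Var}^\star_T}+d\beta LH^3 .
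$$

*Proof.* Lemma 5 uses only boundedness and the last three conditions, and Lemma 6 uses only boundedness. In Step 2.2, take $x_i=x_h(\pi_i)$, so that $\Gamma\le2d\log(1+R^2T^2)$ replaces $d\iota$. The rest of Appendix B.1 is unchanged. ∎

## C Self-Normalized Actor-Critic for Discounted MDPs

**Infinite-horizon MDPs.** Consider a stationary MDP with discount factor $\gamma\in[0,1)$, and put $H=1/(1-\gamma)$. Values are expected discounted returns. Each of the $T$ rounds restarts from $\rho$, and regret is defined as before.

We impose Assumptions 1 and 3 without the index $h$. The critics are the functions $\phi^\top\theta$ with $\|\theta\|_2\le H\sqrt d$ and $\|\phi^\top\theta\|_\infty\le H$. These are the discounted assumptions of Yang et al. (2025).

### C.1 Algorithm development

In round $t$, run $\pi_t$ for $n=\lceil H\log T\rceil$ steps and add all $n$ transitions to a single dataset. Discounted VAC instead runs for $H$ steps on average and keeps one transition.

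Use the residual
$$
D_g(s,a,s')=\frac{Q_g(s,a)-r(s,a)-\gamma V_g(s')}{H}
$$
and the multiplier class (2) with $\epsilon_0=1/n$. Define $\ell_t(g)$ as in (1) on the pooled dataset, and let $\mathcal L_t(g)=[\ell_t(g)-\beta]_+$. The update rule is that of Algorithm 1.

### C.2 Theoretical guarantees

**Theorem 3.** *Let $B=nT\log|\mathcal A|/H$, and choose $\iota,\beta,\alpha$ as in Theorem 1. For every $T\ge2$, with probability at least $1-\delta$,*
$$
\mathsf{Regret}(T)\lesssim\frac{\min\{T,\ d\sqrt{T\iota^3}\}}{1-\gamma}.
$$

The uniform mixture of the played policies is therefore $\varepsilon$-optimal after $nT=\widetilde O(d^2/((1-\gamma)^3\varepsilon^2))$ transitions, for every $\varepsilon\in(0,H]$. The standard hypercube construction, as in Zhou et al. (2021), shows that the regret bound is tight.

**Proposition 1.** *Let $d\ge5$ and $k=\min\{d-3,\lfloor\sqrt T\rfloor\}$. For every algorithm that collects one rollout of arbitrary length per round, there is a $d$-dimensional discounted linear MDP with $2^k$ actions on which*
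$$
\mathbb E\,\mathsf{Regret}(T)\ge\frac{\gamma k\sqrt T}{20(1-\gamma)} .
$$

### C.3 Proof of Theorem 3

**Notation.** Scale by $H$ as in Appendix B.1, and define $\lambda_g$ and $\kappa_g$ by (3). Let $z_{i,j}$ be the $j$-th state-action pair of rollout $i$.

The proof of Lemma 4 applies with $\gamma V_g$ in place of $V_{g,h+1}$, using $1+\gamma H=H$. In particular, $\mathcal E_g=\phi^\top w_g$ with $\|w_g\|_2\le2\sqrt d$, and $\lambda_g\in\Lambda$. Parts (c) and (d) hold with $1/(nT)$ in place of $1/T$. The next two lemmas are proved in Appendix C.4.

**Lemma 7.** *With probability at least $1-\delta/3$, for all $t\in[T]$,*
$$
V_{g_t}(\rho)\ge V^\star(\rho)-2/T,\qquad\sum_{i<t}\sum_{j\le n}\kappa_{g_t}(z_{i,j})\le96\beta .
$$

**Lemma 8 (variance along a rollout).** *With probability at least $1-\delta/3$, for every candidate $g$ there are numbers $c_{g,i}\ge0$ such that $\sum_{i\le T}c_{g,i}\le\beta$ and, for all $i\in[T]$,*
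$$
\sum_{j\le n}\sigma_g^2(z_{i,j})\lesssim\iota+c_{g,i}+\sum_{j\le n}(|\mathcal E_g|+b_g)(z_{i,j}).
$$

**Step 1: bounding term (i).** We use the decomposition of Appendix B.1. Lemma 7 gives $\text{(i)}\le2$.

**Step 2: bounding term (ii).** Let $u_{t,i}=\sum_j|\mathcal E_{g_t}(z_{i,j})|$ and $K_{t,i}=\sum_j\kappa_{g_t}(z_{i,j})$. Cauchy–Schwarz, $n\epsilon_0=1$ and Lemma 8 give
$$
u_{t,i}^2\le K_{t,i}\Big(u_{t,i}+\sum_j\sigma^2_{g_t}(z_{i,j})+1\Big)\lesssim K_{t,i}\big(\iota+c_{g_t,i}+K_{t,i}+u_{t,i}\big).
$$
Therefore $u_{t,i}\lesssim\sqrt{\iota K_{t,i}}+K_{t,i}+c_{g_t,i}$. Define
$$
x_t=\frac1n\sum_j\operatorname{sign}\big(\mathcal E_{g_t}(z_{t,j})\big)\,\phi(z_{t,j}),\qquad w_t=n\,w_{g_t}.
$$
Then $\langle x_t,w_t\rangle=u_{t,t}$ and $|\langle x_i,w_t\rangle|\le u_{t,i}$. By Lemmas 7 and 8, Lemma 3 applies with $\nu_t=1$, $R=2n\sqrt d$, $A=O(\beta\iota)$ and $A'=O(\beta)$. Writing $X_t=\min\{1,u_{t,t}\}$, we obtain
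$$
\sum_tX_t\lesssim d\sqrt{T\iota^3}+d^2\iota^2 .
\tag{10}
$$

It remains to compare $X_t$ with $G_t=V_{g_t}(\rho)-V^{\pi_t}(\rho)$. Condition on the first $t-1$ rollouts, and write $\mathbb E_{t-1}$ for the conditional expectation. The function $F=V_{g_t}-V^{\pi_t}\le1$ satisfies
$$
F(s)=\mathbb E_{a\sim\pi_t(\cdot|s)}\big[\mathcal E_{g_t}(s,a)+\gamma PF(s,a)\big].
$$
Hence
$$
N_j=\sum_{l\le j}\gamma^{l-1}\mathcal E_{g_t}(z_{t,l})+\gamma^jF(s_{t,j+1}),\qquad0\le j\le n,
$$
is a martingale with mean $G_t$.

Let $\tau$ be the first $j$ with $\sum_{l\le j}|\mathcal E_{g_t}(z_{t,l})|\ge1$, or $n$ if there is none. If $u_{t,t}\ge1$, then $N_\tau\le3+1=4X_t$, because $|\mathcal E_{g_t}|\le2$. Otherwise $N_\tau\le X_t+\gamma^n\le X_t+1/T$. Optional stopping gives
$$
G_t\le4\,\mathbb E_{t-1}X_t+1/T .
$$
Finally, $\mathbb E_{t-1}e^{-X_t}\le e^{-\mathbb E_{t-1}X_t/2}$. By Markov's inequality for the associated supermartingale, with probability at least $1-\delta/3$,
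$$
\sum_t\mathbb E_{t-1}X_t\le2\sum_tX_t+2\log(3/\delta).
$$

**Step 3: combining (i) and (ii).** By (10), the scaled regret is $O(d\sqrt{T\iota^3}+d^2\iota^2)$ with probability at least $1-\delta$. It is also at most $T$. Since $\min\{T,d^2\iota^2\}\le d\iota\sqrt T$, the additive term can be dropped. Multiplying by $H$ completes the proof. ∎

### C.4 Proof of key lemmas

#### C.4.1 Proof of Lemma 7

Order the $nT$ transitions in time. Let the $\sigma$-field preceding each transition contain the entire past and that transition's state-action pair. Apply Lemma 1 to the loss class and to its negative, with $m=nT$ and failure probability $\delta/6$ each. For large $C_0$, the additive term is at most $\beta-2$.

For $g^\star$ and any multiplier, each conditional log-moment is at most $2/(nT)$. So $\mathcal L_t(g^\star)=0$. As in Appendix B.2.2, this gives the first claim and $\ell_t(g_t)\le3\beta$. The first inequality in (8) then yields
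$$
\frac1{24}\sum_{i<t}\sum_j\kappa_{g_t}(z_{i,j})\le\ell_t(g_t)+\beta\le4\beta.\qquad∎
$$

#### C.4.2 Proof of Lemma 8

Fix $g$ and let $U=1-\gamma V_g\in[0,2]$, so that $\sigma_g^2=\mathbb VU$. We have
$$
U(s)-PU(s,a)=Q_g(s,a)-V_g(s)-r(s,a)-\mathcal E_g(s,a)+(1-\gamma)V_g(s)\le(b_g+|\mathcal E_g|)(s,a)+1/H .
$$
For a rollout with pairs $z_j=(s_j,a_j)$, define
$$
m_j=P(U^2)(z_j)-U(s_{j+1})^2,\qquad\Sigma=\sum_{j\le n}\sigma_g^2(z_j),\qquad M_g=\frac1{32}\sum_{j\le n}m_j-\frac{\Sigma}{64}.
$$
Telescoping as in (9), but without expectations,
$$
\Sigma=\sum_jm_j+U(s_{n+1})^2-U(s_1)^2+\sum_j\big(U(s_j)^2-(PU(z_j))^2\big).
$$
Substituting $\sum_jm_j=32M_g+\Sigma/2$ and using $U^2-(PU)^2\le4[U-PU]_+$ gives
$$
\Sigma/2\le32M_g+4+4n/H+4\sum_j(|\mathcal E_g|+b_g)(z_j).
\tag{11}
$$

Each $m_j$ has conditional mean zero, and $|m_j|\le4$. Its conditional variance is at most $16\sigma_g^2(z_j)$, because squaring is $4$-Lipschitz on $[0,2]$. The inequality $e^y\le1+y+y^2$ for $y\le1$ then shows that $\mathbb Ee^{M_g}\le1$ under every policy. Consequently $c_g=[M_g-\log T]_+$ satisfies $\mathbb Ee^{c_g}\le1+1/T$.

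Changing $V_g$ by $\eta$ in the supremum norm changes $c_g$ by at most $n\eta$. By the parameter count in Lemma 4(d), the class $\{c_g\}$ has a $(1/T)$-net of size $e^{O(d\iota)}$. Apply Lemma 1 to whole rollouts with failure probability $\delta/3$, and let $c_{g,i}$ be the value of $c_g$ on rollout $i$. For large $C_0$, this gives $\sum_ic_{g,i}\le\beta$ for all $g$.

The claim follows from (11), since $M_g\le c_g+\log T$ and $n/H\le1+\log T$. ∎

### C.5 Proof of Proposition 1

Take three states $s_0,s_+,s_-$, with initial state $s_0$, and actions $a\in\{\pm1\}^k$. Let $\vartheta\in\{\pm\Delta\}^k$, where $\Delta=1/(10\sqrt T)$, so that $k\Delta\le1/10$. Define the following vectors in $\mathbb R^{k+3}$, padded with zeros to dimension $d$:
$$
\phi(s_0,a)=\Big(\tfrac1{\sqrt2},\tfrac a{\sqrt{2k}},0,0\Big),\qquad\phi(s_+,a)=\zeta=(0,\mathbf 0,1,0),\qquad\phi(s_-,a)=(0,\mathbf 0,0,1),
$$
$$
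\mu(s_0)=0,\qquad\mu(s_+)=\Big(\tfrac1{\sqrt2},\sqrt{2k}\,\vartheta,1,0\Big),\qquad\mu(s_-)=\Big(\tfrac1{\sqrt2},-\sqrt{2k}\,\vartheta,0,1\Big).
$$
For $\|F\|_\infty\le1$ we have $\|\int F\,d\mu\|_2^2\le4+8k^2\Delta^2\le d$, so Assumption 1 holds.

The states $s_\pm$ are absorbing, and only $s_+$ is rewarded. Action $a$ leads from $s_0$ to $s_+$ with probability $\frac12+a^\top\vartheta\in[0.4,0.6]$. Each rollout therefore reveals a single Bernoulli variable.

Flipping one coordinate of $\vartheta$ changes the law of the entire history by KL divergence at most $T(2\Delta)^2/0.24=1/6$. By Pinsker's inequality, the total variation distance is less than $1/2$. So for uniformly random $\vartheta$, each coordinate of each round's first action has the wrong sign with probability at least $1/4$.

Each wrong sign costs $2\Delta\gamma/(1-\gamma)$. The expected regret, averaged over $\vartheta$, is thus at least
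$$
\frac{Tk\Delta\gamma}{2(1-\gamma)}=\frac{\gamma k\sqrt T}{20(1-\gamma)}.\qquad∎
$$
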